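\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\calO{{\cal O}}
\def\calE{{\cal E}}
\def\C{\mathbb C}
\def\D{\mathbb D}
\def\T{\mathbb T}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\capa{\operatorname{cap}}

\title{\LARGE\bf The Price of the Remainder in the Partial Observability of the One-Dimensional Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unobservability index of a PDE measures the effect of sensor noise on states that lie in the space for estimation. We determine what remains of this guarantee for other states. The setting is the heat equation on an interval, its first $s$ modes, and one point sensor with output in $L^2(0,T)$. The sensor location satisfies an arithmetic condition that holds almost everywhere. The index is then $e^{\gamma s+o(s)}$ with $\gamma\approx1.205$. Every estimator that amplifies noise at this rate amplifies the neglected modes, in the worst case, at least at the same rate. Every estimator that amplifies the neglected modes subexponentially amplifies noise by at least $e^{Ms-o(s)}$, where $M\approx1.882$. The whole optimal trade-off between the two exponents is computed, and linear estimators attain it. For the least squares estimate from exact data, the upper exponential rate of the remainder is found for each initial state. It is positive even for a parabola. A lower bound on this rate is proved for any finite set of point sensors that detects every mode.
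\end{abstract}

\section{Introduction}

Partial observability replaces the state space of a PDE by a finite dimensional space for estimation $W$. Kang \cite{kang} measures it by an unobservability index, in the spirit of \cite{krener}, and proves that well posed schemes approximate this index consistently. The index bounds the effect of noise when the initial state lies in $W$. Any other state is split into its best estimate in $W$, found by fitting the output, and a remainder. The index describes the total error only when the remainder is small. This is left as an assumption in \cite{kang} and in its sequel \cite{kxg}. We ask how far the theory extends without it, and we answer the question for the heat equation with a point sensor that opens both papers.

Let $I_s$ be the index of the first $s$ modes. Suppose that there is one sensor, whose location satisfies a mild arithmetic condition. We show that an estimator with noise gain $I_s^{1+o(1)}$ must multiply the neglected part of some state by $I_s^{1-o(1)}$. Reducing this factor to $e^{o(s)}$ raises the optimal noise gain to $I_s^{1.56\ldots+o(1)}$. These are the end points of an explicit optimal curve, which no estimator, linear or nonlinear, can improve. For the estimate used in \cite{kang} we obtain the upper exponential rate of the remainder for every initial state. It is decided by analyticity in an explicit region of the complex plane, as in Runge's phenomenon.

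Seidman \cite{seidman} showed that least squares projection can diverge for ill-posed problems, and Spies and Temperini \cite{spies} showed that the divergence can be arbitrarily fast. Their examples are constructed for the purpose, whereas here the operator and the subspaces are prescribed. Point observation of the heat equation goes back to \cite{dolecki}, and convergent reconstructions from point samples are given in \cite{devore,dollente}. Degrees of ill-posedness are studied in \cite{belgacem}, orders of the cost of approximate controllability in \cite{fcz}, and small-time Gramians of a fixed number of heat modes in \cite{trelat}. To our knowledge, neither the optimal trade-off nor the rate for individual states has been determined before. The trade-off is analogous to the impossibility theorem of \cite{ptk} for equispaced samples, but with exact constants.

Several tools are borrowed. Error bounds relative to a background space, and the penalized estimator used below, come from optimal recovery and data assimilation \cite{binev,maday,micchelli}. The passage to holomorphic functions on a sector is a Dirichlet series version of the isometry of Aikawa, Hayashi and Saitoh \cite{ahs}, which also underlies work on the reachable space \cite{hkt,orsoni}. The analysis of least squares follows Walsh's theory of maximal convergence \cite{walsh}. The main new steps are the explicit solution of an obstacle problem for the trade-off and the two matching estimates derived from it.

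Section \ref{sec2} describes the issue and Section \ref{sec3} formulates it. The trade-off is proved in Section \ref{sec4}. The remainder is analyzed for one sensor in Section \ref{sec5} and for several sensors in Section \ref{sec6}. Section \ref{sec7} gives examples.

\section{Some issues on the remainder}
\label{sec2}

Fix $T>0$ and $x_0\in(0,\pi)$, and consider
\begin{equation}
\label{heat}
\begin{array}{l}
u_t=u_{xx},\quad 0<x<\pi,\ 0<t<T,\\
u(0,t)=u(\pi,t)=0,\qquad u(x,0)=f(x)=\sum_{k\ge1}f_k\sin kx .
\end{array}
\end{equation}
The state space is the real space $X=L^2(0,\pi)$, normed by $\|f\|_X^2=\sum f_k^2$. The output is
$$(\calO f)(t)=u(x_0,t)=\sum_{k\ge1}f_k\sin(kx_0)e^{-k^2t},$$
measured in $Y=L^2(0,T)$. Note that $\|\calO\|^2\le\sum 1/(2k^2)<1$. The space for estimation is $W_s=\mbox{span}\{\sin x,\dots,\sin sx\}$. We write $\Pi_s$ for the orthogonal projection onto $W_s$ and put
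$$d_s(f)=\|f-\Pi_sf\|_X .$$

If $\sin kx_0\neq0$ for all $k$, the unobservability index $\rho/\epsilon$ of \cite{kang} is the finite number
$$I_s=\max_{0\ne w\in W_s}\frac{\|w\|_X}{\|\calO w\|_Y}.$$
The best estimate $w_s$ of $f$ minimizes $\|\calO w-\calO f\|_Y$ over $w\in W_s$, and $f-w_s$ is the remainder. These are $u_w(0)$ and $u_r(0)$ in \cite{kang}.

The remainder differs from the truncation error $f-\Pi_sf$, because the neglected modes contribute to the output and the fit attributes this contribution to the retained modes. If $\hat w\in W_s$ is the least squares fit to noisy data $\calO f+\nu$, then $\calO(\hat w-\Pi_sf)$ is an orthogonal projection of $\calO(f-\Pi_sf)+\nu$. Hence
\begin{equation}
\label{crude}
\|\hat w-f\|_X\le (I_s+1)\,d_s(f)+I_s\|\nu\|_Y .
\end{equation}
This bound treats the neglected modes as the worst possible noise, and it raises two questions. Can another estimator keep the factor $I_s$ in front of the noise and reduce the factor in front of $d_s(f)$? For which states does the remainder tend to zero?

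\section{Problem formulation}
\label{sec3}

\begin{definition}
A map $\calE:Y\to X$ is an estimator for $W_s$ with truncation gain $K$ and noise gain $\Lambda$ if
\begin{equation}
\label{gains}
\|\calE(\calO f+\nu)-f\|_X\le K\,d_s(f)+\Lambda\|\nu\|_Y\quad\mbox{for all }f\in X,\ \nu\in Y .
\end{equation}
For $\theta\ge0$, the index with remainder is
$$J_s(\theta)=\sup_{0\ne f\in X}\frac{\|f\|_X}{\|\calO f\|_Y+e^{-\theta s}d_s(f)} .$$
\end{definition}

\noindent{\bf Remark}. The map $\calE$ need not be linear or continuous. Asking it to recover only $\Pi_sf$ changes $K$ by at most $1$.\\

The following condition excludes exponentially small output coefficients.\\

\noindent{\bf Sensor Assumption}: $\sin kx_0\ne0$ for all $k\ge1$, and $k^{-1}\log|\sin kx_0|\to0$.\\

It holds whenever $x_0/\pi$ is irrational and not a Liouville number, hence for almost every $x_0$. After rescaling, the example in \cite{kang} has $x_0=1/4$ and $T=5/2$. It satisfies the assumption because $\pi$ is not a Liouville number \cite{mahler}. Below, constants $C$ and terms $o(s)$ may depend on $T$ and on the sensors.

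\begin{lemma}
\label{lemJ}
Suppose that $I_s<\infty$, and let $\theta\ge0$.

(a) $I_s\le J_s(0)\le I_s+1$. The function $e^{-\theta s}J_s(\theta)$ is nonincreasing in $\theta$ and is at least $1$.

(b) Every estimator satisfies $\Lambda\ge I_s$ and $\max\{\Lambda,e^{\theta s}K\}\ge J_s(\theta)$.

(c) The minimizer $\hat f\in X$ of $\|\calO\hat f-y\|_Y^2+e^{-2\theta s}d_s(\hat f)^2$ defines a linear estimator with $\Lambda=\sqrt2J_s(\theta)$ and $K=\sqrt2e^{-\theta s}J_s(\theta)$.
\end{lemma}

{\it Proof}. (a) Taking $f\in W_s$ gives $J_s(0)\ge I_s$. The upper bound follows from $\|f\|_X\le I_s(\|\calO f\|_Y+d_s(f))+d_s(f)$. Monotonicity is clear, and $f=\sin nx$ with $n\to\infty$ gives $J_s(\theta)\ge e^{\theta s}$.

(b) Taking $f=0$ and $\nu=0$ in (\ref{gains}) gives $\calE(0)=0$. Taking $\nu=-\calO f$ then gives $\|f\|_X\le Kd_s(f)+\Lambda\|\calO f\|_Y$, which implies both claims.

(c) Define $B:X\to Y\times X$ by $Bf=(\calO f,e^{-\theta s}(f-\Pi_sf))$. Then $\|f\|_X\le\sqrt2J_s(\theta)\|Bf\|$. So $B$ is injective with closed range, and $B\hat f$ is the orthogonal projection of $(y,0)$ onto that range. If $y=\calO f+\nu$, then
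$$\|B(\hat f-f)\|\le\|(y,0)-Bf\|\le\|\nu\|_Y+e^{-\theta s}d_s(f).\qquad\square$$

We now move the problem to the complex plane. Let $\D$ be the unit disc and $\T$ the unit circle. Let $H$ be the space of series $g(\omega)=\sum_{k\ge1}b_k\omega^k$ with real coefficients and $\|g\|_H^2=\sum b_k^2<\infty$. Define
$$[g]=\Big\|\sum_{k\ge1}b_ke^{-k^2t}\Big\|_Y,\qquad g_f(\omega)=\sum_{k\ge1}f_k\sin(kx_0)\omega^k .$$
Then $[g_f]=\|\calO f\|_Y$ and $\|g_f\|_H\le\|f\|_X$. If $f$ is extended to an odd $2\pi$-periodic function, then
\begin{equation}
\label{even}
2\re g_f(e^{ix})=f(x_0+x)+f(x_0-x)\quad\mbox{almost everywhere.}
\end{equation}
The output norm is governed by the star-shaped Jordan domain
$$\Omega=\{re^{ix}:\ |x|\le\pi,\ 0\le r<e^{-|x|}\},$$
whose closure meets $\T$ only at $1$.

We use three classical facts \cite[Sections 5.5 and 6.3]{ransford}. Let $E\subset\C$ be compact and connected, with more than one point and with connected complement. Let $V_E$ be the Green function of $\C\setminus E$ with pole at infinity, extended by zero on $E$. It is continuous, and $V_E(\omega)=\log|\omega|-\log\capa E+o(1)$ at infinity.
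\begin{itemize}
\item[(P1)] A polynomial $q$ of degree at most $s$ satisfies $|q|\le e^{sV_E}\max_E|q|$ on $\C$.
\item[(P2)] There are monic polynomials $q_s$ of degree $s$ with $\max_E|q_s|\le(\capa E)^se^{o(s)}$.
\item[(P3)] If $g$ is holomorphic in $\{V_E<r\}$, $r>0$, there are polynomials $q_s$ of degree at most $s$ with $\max_E|g-q_s|\le e^{-rs+o(s)}$.
\end{itemize}
Our sets $E$ are symmetric about the real axis and satisfy $0\in E\subset\overline\D$. We may therefore take $q_s\in H$ in (P2), by using $\omega q_{s-1}$ and keeping the real parts of its coefficients. For $g\in H$ we may do so in (P3), by subtracting $q_s(0)$ and keeping real parts. Since $V_E-\log|\omega|$ is harmonic outside $\overline\D$, including at infinity,
\begin{equation}
\label{mean}
\frac1{2\pi}\int_0^{2\pi}V_E(e^{ix})\,dx=-\log\capa E .
\end{equation}
We write $V=V_{\overline\Omega}$. We also use the fact that the maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points.

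\begin{lemma}
\label{lemB}
There are a constant $C$ and a sequence $\delta_s\to0$ such that the following hold for $g\in H$.

(a) $C^{-1}\|g\|_{L^2(\Omega)}\le[g]\le C\sup_\Omega|g|$.

(b) $|g(r\omega)|\le C[g]/(1-r)$ for $\omega\in\overline\Omega$ and $0<r<1$.

(c) If $g$ is a polynomial of degree at most $s$, then $|g|\le[g]\,e^{s(V+\delta_s)}$ on $\C$.
\end{lemma}

{\it Proof}. Let $\Sigma=\{\tau:|\arg\tau|<\pi/4\}$. Integrating first in $\im\tau$ gives
$$\int_\Sigma e^{-j\tau}\,\overline{e^{-k\tau}}\,dA(\tau)=\int_0^\infty e^{-(j+k)x}\frac{2\sin (j-k)x}{j-k}\,dx=\frac1{j^2+k^2},$$
where the quotient in the integrand means $2x$ if $j=k$. Hence, first for polynomials and then by continuity for all $g\in H$,
$$\int_0^\infty\Big|\sum b_ke^{-k^2t}\Big|^2dt=\int_\Sigma|g(e^{-\tau})|^2dA(\tau).$$
The norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on the span of the functions $e^{-k^2t}$, $k\ge1$. This is a classical consequence of $\sum k^{-2}<\infty$ \cite{fr,schwartz}. The map $\tau\mapsto e^{-\tau}$ takes $\Sigma$ onto $\Omega\setminus\{0\}$ with Jacobian at most $1$, which gives the first inequality in (a). The second follows from $|g(\omega)|\le e^\pi|\omega|\sup_\Omega|g|$ on $\Omega$, which is the maximum principle for $g/\omega$.

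The function $|\omega|e^{|\arg\omega|}$ is Lipschitz and positively homogeneous. So the distance from $r\overline\Omega$ to $\partial\Omega$ is at least a constant times $1-r$, and (b) follows from (a) and the mean value property.

For (c), we may assume $s\ge2$. Take $r=1-1/s$ and apply (P1) to $g(r\,\cdot)$. This gives $|g(\omega)|\le Cs[g]e^{sV(\omega/r)}$. Finally, $V(\omega/r)-V(\omega)\to0$ uniformly on $\C$ as $r\to1$. $\square$

\section{The trade-off between noise and truncation}
\label{sec4}

The answer is described by a parameter $a\in(1,\infty]$. For finite $a$ put
\begin{equation}
\label{theta}
\theta_a=\pi\sqrt{a^4-1}\,\int_a^\infty\frac{dt}{(t^4-1)\sqrt{t^4-a^4}}\bigg/\int_a^\infty\frac{dt}{\sqrt{t^4-a^4}},
\end{equation}
\begin{equation}
\label{sigma}
\sigma_a(t)=\frac4{\sqrt{a^4-t^4}}\left(\frac{\sqrt{a^4-1}}{1-t^4}+\frac{\theta_a}\pi\right).
\end{equation}
Put $\theta_\infty=0$ and $\sigma_\infty(t)=4/(1-t^4)$. In all cases $\sigma_a$ is positive on $[0,1)$ and has infinite integral there. Define $\xi_a\in(0,1)$ and $\Gamma_a$ by
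$$\int_0^{\xi_a}\sigma_a(t)\,dt=\pi,\qquad\Gamma_a=\int_0^{\xi_a}t\,\sigma_a(t)\,dt .$$
In particular, $\xi_\infty\approx0.7341$ solves $\arctan\xi+\operatorname{artanh}\xi=\pi/2$. The two constants in the abstract are
$$\gamma=\Gamma_\infty=\log\frac{1+\xi_\infty^2}{1-\xi_\infty^2}\approx1.205,\qquad M=\frac{\pi^2}{2\varpi}\approx1.882,$$
where $\varpi=2\int_0^1(1-t^4)^{-1/2}dt$ is the lemniscate constant.

\begin{theorem}
\label{thm1}
Under Sensor Assumption, the limit
$$\Gamma(\theta)=\lim_{s\to\infty}\frac1s\log J_s(\theta)$$
exists for every $\theta\ge0$ and does not depend on $T$ or $x_0$. The numbers $\theta_a$ fill the interval $[0,M)$, and $\Gamma(\theta_a)=\Gamma_a$. Moreover,
$$\Gamma(0)=\gamma,\qquad\Gamma(\theta)>\max\{\gamma,\theta\}\ \mbox{ if }0<\theta<M,\qquad\Gamma(\theta)=\theta\ \mbox{ if }\theta\ge M .$$
\end{theorem}

\begin{corollary}
\label{cor}
Under Sensor Assumption, $I_s=e^{\gamma s+o(s)}$, and the gains $K_s,\Lambda_s$ of estimators for $W_s$ obey the following.

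(i) If $\Lambda_s\le e^{\gamma s+o(s)}$, then $K_s\ge e^{\gamma s-o(s)}$.

(ii) If $K_s\le e^{o(s)}$, then $\Lambda_s\ge e^{Ms-o(s)}$.

(iii) Let $\kappa,\lambda\ge0$. Estimators with $K_s\le e^{\kappa s+o(s)}$ and $\Lambda_s\le e^{\lambda s+o(s)}$ exist if and only if $\lambda\ge\Gamma(\max\{\lambda-\kappa,0\})$. They can then be chosen linear. In particular, (i) and (ii) are sharp.
\end{corollary}

The proof rests on three lemmas. The first identifies the end points of the curve.

\begin{lemma}
\label{lemE}
The numbers $\theta_a$, $1<a<\infty$, fill $(0,M)$. As $a\to1$, we have $\theta_a\to M$ and $\limsup\Gamma_a\le M$.
\end{lemma}

{\it Proof}. The last integral in (\ref{theta}) equals $\varpi/(2a)$. The substitution $t^4=a^4+(a^4-1)v$ in the other one gives
$$\theta_a=\frac{\pi}{2\varpi a^2}\int_0^\infty\frac{dv}{(1+v)\sqrt v\,\big(1+(1-a^{-4})v\big)^{3/4}} .$$
So $\theta_a$ is continuous, $0<\theta_a<M/a^2$, and $\theta_a\to M$ as $a\to1$. This proves the claims about $\theta_a$.

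As $a\to1$, $\sigma_a$ converges locally uniformly on $[0,1)$ to $\sigma_1(t)=(4M/\pi)(1-t^4)^{-1/2}$. This function satisfies $\int_0^1\sigma_1=\pi$ and $\int_0^1t\sigma_1=M$. Hence $\xi_a\to1$. Fatou's lemma, applied to $\pi-\Gamma_a=\int_0^{\xi_a}(1-t)\sigma_a$, gives $\liminf(\pi-\Gamma_a)\ge\pi-M$. $\square$\\

The second lemma solves an obstacle problem outside $\overline\Omega$, with an obstacle of height $\theta_a$ on the unit circle.

\begin{lemma}
\label{lemF}
Let $1<a\le\infty$. There are an arc $A=\{e^{ix}:|x|\le\ell\}$ with $0\le\ell<\pi$ and a holomorphic function $F$ without zeros on $D=\C\setminus(\overline\Omega\cup A)$ that have the following properties, where $\psi=\log|F|$.

(a) $F(\bar\omega)=\overline{F(\omega)}$, and $F$ has a simple pole at infinity.

(b) $\psi$ is bounded on bounded sets. Except at the point $1$, $F$ has continuous boundary values on $\partial\Omega$ and on each side of $A$, with $\psi=0$ on $\partial\Omega$ and $\psi=\theta_a$ on $A$.

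(c) $\psi$ is locally Lipschitz and superharmonic on $\C\setminus\overline\Omega$.

(d) On $[\ell,\pi]$, $\psi(e^{\pm ix})$ increases strictly from $\theta_a$ to $\Gamma_a$.

(e) If $a=\infty$, then $\ell=0$ and $\psi=V$. If $a<\infty$, then $\Gamma_a>\gamma$.
\end{lemma}

{\it Proof}. Suppose first that $a<\infty$, and write $\sigma=\sigma_a$. With the principal square root, $\sigma$ is holomorphic in the sector $S=\{0<\arg\xi<\pi/4\}$. Define
$$Z(\xi)=\pi-i\pi+i\int_0^\xi\sigma(t)\,dt,\qquad G(\xi)=\int_0^\xi t\sigma(t)\,dt .$$
Since $\sigma=O(\xi^{-2})$, the limit $Z(\infty)$ exists. By (\ref{theta}) and the mean value theorem, $\theta_a/\pi=\sqrt{a^4-1}/(b^4-1)$ for some $b>a$. So the bracket in (\ref{sigma}) is negative on $(1,b)$ and positive on $(b,\infty)$. We follow the boundary of $S$.
\begin{itemize}
\item On $(0,1)$, $Z$ rises from $\pi-i\pi$ to $\pi+i\infty$, and $G$ is real.
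\item At $1$, $\sigma$ has a simple pole with residue $-1$. Passing above it changes $\re Z$ by $-\pi$ and $\im G$ by $\pi$.
\item On $(1,a)$, $Z$ descends the imaginary axis to $Z(a)$, and $\im G=\pi$.
\item On $(a,\infty)$ we have $\sqrt{a^4-t^4}=-i\sqrt{t^4-a^4}$. Thus $\re G$ is constant, and $Z$ moves horizontally, to the right on $(a,b)$ and to the left on $(b,\infty)$. Formula (\ref{theta}) says that $Z(\infty)=Z(a)$.
\item On the ray $\arg\xi=\pi/4$, $\sigma$ is positive. Thus $\re G=0$, and $Z$ moves from $\pi-i\pi$ to $Z(\infty)$ along the line $\im z=-\re z$.
\end{itemize}
It follows that $Z(a)=Z(\infty)=0$. Put $\ell=Z(b)>0$. The image of $\partial S$ is the positively oriented boundary of
$$\Delta=\{x+i\eta:\ 0<x<\pi,\ \eta>-x\},$$
together with the segment $[0,\ell]$ traversed once in each direction. By the argument principle, $Z$ takes each value in $\Delta\setminus[0,\ell]$ once and takes no value outside $\overline\Delta\cup[0,\ell]$. Since $Z$ is open, it is injective and maps into $\Delta$. Being injective, it does not take its boundary values. Therefore $Z$ maps $S$ conformally onto $\Delta\setminus[0,\ell]$. This set is then connected, so $\ell<\pi$.

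At infinity, $\xi\sigma(\xi)=4i\theta_a/(\pi\xi)+O(\xi^{-5})$. Since $\re G=0$ on the ray,
$$\re G(\xi)=\theta_a\Big(1-\frac4\pi\arg\xi\Big)+o(1).$$
Thus $\re G$ is bounded near infinity and equals $\theta_a$ on $(a,\infty)$.

The map $\omega=e^{-iZ(\xi)}$ takes $S$ conformally onto the part of $D$ in the lower half plane. Put $F(\omega)=e^{G(\xi)}$. This function is real on the real part of $D$, which corresponds to $(0,1)\cup(1,a)$. It therefore extends to $D$ by reflection. The derivative of $G+iZ$ is $(\xi-1)\sigma$, which is bounded near $1$. So $\log|F/\omega|$ is bounded near infinity. This proves (a) and (b).

In the coordinate $z=x+i\eta=Z(\xi)$ we have $dG/dz=-i\xi$, that is,
\begin{equation}
\label{grad}
\partial_x\psi=\im\xi,\qquad\partial_\eta\psi=\re\xi .
\end{equation}
Since $Z(\xi_a)=\pi$ and $G(\xi_a)=\Gamma_a$, the first identity gives (d). As $\xi$ is bounded when $z$ stays away from $0$, $\psi$ is locally Lipschitz on $\C\setminus\overline\Omega$. On the upper side of the slit, $\partial_\eta\psi$ lies in $(a,b)$. On the lower side it lies in $(b,\infty)$. The jump is negative, so the distributional Laplacian of $\psi$ is nonpositive. This proves (c).

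The function $\psi-V$ is bounded and superharmonic on $\C\setminus\overline\Omega$ and vanishes on $\partial\Omega\setminus\{1\}$. It tends to $\theta_a>0$ as $\omega\to1$ along $A$. Hence it is positive everywhere, and its value at $-1$ is $\Gamma_a-\gamma$.

For $a=\infty$ the construction is the same, with no interval $(a,\infty)$ and no slit. Then $\psi$ is harmonic outside $\overline\Omega$, vanishes on $\partial\Omega$, and equals $\log|\omega|+O(1)$ at infinity. So $\psi=V$. $\square$\\

The third lemma is a maximum principle for a polynomial that is small on $\Omega$ only after a correction.

\begin{lemma}
\label{lemM}
Let $1<a\le\infty$. Suppose that $q$ is a polynomial of degree at most $s$, that $v$ is holomorphic near $\overline\D$, and that
$$|v|\le e^{\theta_as}\ \mbox{ on }\overline\D,\qquad|q+v|\le1\ \mbox{ on }\overline\Omega .$$
Then $\max_\T|q|\le e^{\Gamma_as+o(s)}$, uniformly in $q$ and $v$.
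\end{lemma}

{\it Proof}. Write $\theta=\theta_a$. Fix $\varepsilon>0$ and put
$$\chi=\psi+\varepsilon(V-\log^+|\omega|),\qquad\chi(1)=\theta .$$
On $\T$ this function is continuous and satisfies $\theta\le\chi\le\Gamma_a+\varepsilon\gamma$. Let $m=\max_\T|q|e^{-s\chi}$ be attained at $\omega_0$. It suffices to show that $m\le e^{\varepsilon s}$ when $s$ exceeds a bound depending only on $a$ and $\varepsilon$. Suppose that $m>e^{\varepsilon s}$.

We have $|q|\le2e^{\theta s}$ on $\overline\Omega$, so (P1) gives
$$e^{(\varepsilon+\theta)s}<|q(\omega_0)|\le2e^{s(\theta+V(\omega_0))}.$$
For large $s$, the point $\omega_0$ therefore lies in the fixed compact set $\T\cap\{V\ge\varepsilon/2\}$, which is disjoint from $\overline\Omega$.

Outside $\overline\D$, the function $\chi$ is harmonic and $\chi-\log|\omega|$ is bounded. The maximum principle gives
\begin{equation}
\label{out}
|q|\le me^{s\chi}\quad\mbox{for }|\omega|\ge1 .
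\end{equation}
In $\D\setminus\overline\Omega$, $\chi$ is harmonic and bounded. The inequality $|q+v|\le(m+1)e^{s\chi}$ holds on the boundary of this region, except possibly at $1$. So it holds inside, and
\begin{equation}
\label{in}
|q|\le(m+1)e^{s\chi}+e^{\theta s}\quad\mbox{in }\D\setminus\overline\Omega .
\end{equation}

Consider the points $\omega=\omega_0e^\tau$ with $|\tau|\le1/s$. By the Lipschitz property, $s\chi\ge s\theta-C$ at these points. Hence (\ref{out}) and (\ref{in}) give $|q|\le(m+C_1)e^{s\chi}$ there, where $C_1$ depends only on $a$ and $\varepsilon$. Now take logarithms and average over $|\tau|=1/s$. As functions of $\tau$, $\log|q|$ is subharmonic and $\psi+\varepsilon V$ is superharmonic, while $\log^+|\omega|=\max\{\re\tau,0\}$ has average $1/(\pi s)$. We obtain
$$\log m+s\chi(\omega_0)=\log|q(\omega_0)|\le\log(m+C_1)+s\chi(\omega_0)-\varepsilon/\pi .$$
Thus $m\le\pi C_1/\varepsilon$, which contradicts $m>e^{\varepsilon s}$ for large $s$. $\square$\\

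{\it Proof of Theorem \ref{thm1}}. Fix $a\in(1,\infty]$ and write $\theta=\theta_a$. We begin with the upper bound
\begin{equation}
\label{upper}
\limsup_{s\to\infty}\frac1s\log J_s(\theta)\le\Gamma_a .
\end{equation}
Let $\|\calO f\|_Y\le1$ and $d_s(f)\le e^{\theta s}$, with $s\ge2$. Put $r=1-1/s$ and
$$q(\omega)=\frac{g_{\Pi_sf}(r\omega)}{Cs},\qquad v(\omega)=\frac{g_{f-\Pi_sf}(r\omega)}{Cs}.$$
If the constant $C$ is large enough, the Cauchy--Schwarz inequality and Lemma \ref{lemB}(b) show that the hypotheses of Lemma \ref{lemM} hold. Since $r^s\ge1/4$, that lemma and Sensor Assumption give
$$\|\Pi_sf\|_X\le4Cs\,\max_{k\le s}|\sin kx_0|^{-1}\,\max_\T|q|\le e^{\Gamma_as+o(s)} .$$
Since $d_s(f)\le e^{\theta s}$ and $\theta<\Gamma_a$, this proves (\ref{upper}).

Next we construct states that give the lower bound
\begin{equation}
\label{lower}
\liminf_{s\to\infty}\frac1s\log J_s(\theta)\ge\Gamma_a .
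\end{equation}
As in the definition of Faber polynomials, let $q$ be the polynomial part of $F^s$ at infinity. It has degree $s$ and equals the Cauchy integral of $F^s$ over a large circle. By Lemma \ref{lemF}(b), the circle can be contracted onto $\partial\Omega$ and the two sides of $A$. This gives
\begin{equation}
\label{cauchy}
q-v=h\ \mbox{ in }\Omega,\qquad q-v=h+F^s\ \mbox{ in }\D\setminus\overline\Omega,
\end{equation}
where
$$h(\omega)=\frac1{2\pi i}\int_{\partial\Omega}\frac{F(\zeta)^s}{\zeta-\omega}\,d\zeta,\qquad v(\omega)=\frac1{2\pi i}\int_A\frac{F_{\rm out}(\zeta)^s-F_{\rm in}(\zeta)^s}{\zeta-\omega}\,d\zeta .$$
Both curves run counterclockwise, and $F_{\rm out}$, $F_{\rm in}$ are the boundary values from outside and inside $\T$.

Since $|F|=1$ on $\partial\Omega$, we have $|h(\omega)|\le C/\mbox{dist}(\omega,\partial\Omega)$, uniformly in $s$. The Taylor coefficients $v_k$ of $v$ are Fourier coefficients of a function bounded by $2e^{\theta s}$, so $\sum|v_k|^2\le4e^{2\theta s}$. By symmetry, they and the coefficients $q_k$ of $q$ are real.

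Fix $r\in(e^{-\pi/2},1)$, independent of $s$, and define a state $f$ by
$$f_k=\frac{r^k(q_k-v_k)}{\sin kx_0},\qquad k\ge1 .$$
By Sensor Assumption, $r^k/|\sin kx_0|$ is bounded. Since $q_k=0$ for $k>s$, we get $f\in X$ and $d_s(f)\le C_re^{\theta s}$. By (\ref{cauchy}), $g_f(\omega)=h(r\omega)-h(0)$ on $\Omega$, so Lemma \ref{lemB}(a) gives $\|\calO f\|_Y\le C_r$. The point $-r^2$ lies in $\D\setminus\overline\Omega$, so (\ref{cauchy}) also gives
$$\frac{\|f\|_X}{\sqrt{1-r^2}}\ge|g_f(-r)|=|F(-r^2)^s+h(-r^2)-h(0)|\ge e^{s\psi(-r^2)}-C_r .$$
For $r$ near $1$ we have $\psi(-r^2)>0$, and the left side of (\ref{lower}) is at least $\psi(-r^2)$. Letting $r\to1$ proves (\ref{lower}).

Thus $\Gamma(\theta_a)=\Gamma_a$. Lemmas \ref{lemE} and \ref{lemF} now give all the claims for $\theta<M$. If $\theta\ge M$, Lemma \ref{lemJ}(a) gives, for every $a$,
$$1\le e^{-\theta s}J_s(\theta)\le e^{-\theta_as}J_s(\theta_a)=e^{(\Gamma_a-\theta_a)s+o(s)} .$$
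Letting $a\to1$ and using Lemma \ref{lemE}, we conclude that $\Gamma(\theta)=\theta$. $\square$\\

{\it Proof of Corollary \ref{cor}}. The formula for $I_s$ follows from Lemma \ref{lemJ}(a). Let $0<\theta<M$ and apply Lemma \ref{lemJ}(b). In case (i), the inequality $\Gamma(\theta)>\gamma$ forces $e^{\theta s}K_s\ge J_s(\theta)\ge e^{\gamma s}$ for large $s$, and we let $\theta\to0$. In case (ii), the inequality $\Gamma(\theta)>\theta$ forces $\Lambda_s\ge J_s(\theta)\ge e^{\theta s}$ for large $s$, and we let $\theta\to M$. For (iii), take $\theta=\max\{\lambda-\kappa,0\}$. Necessity follows from Lemma \ref{lemJ}(b), and sufficiency from Lemma \ref{lemJ}(c). $\square$\\

\noindent{\bf Remark}. The states constructed for (\ref{lower}) have exponentially decaying coefficients. So the lower bounds persist if (\ref{gains}) is required only for real analytic states.

\section{The remainder of the best estimate}
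\label{sec5}

Corollary \ref{cor}(i) shows that (\ref{crude}) has the right exponent in the worst case, where the state may depend on $s$. We now fix the state. Let $R(f)\in[0,\infty]$ be the supremum of those $r>0$ for which $g_f$ continues holomorphically from $\Omega$ to $\{V<r\}$. Put $R(f)=0$ if there is no such $r$.

\begin{theorem}
\label{thm2}
Under Sensor Assumption, the best estimates $w_s$ of any $f\in X$, computed from exact data, satisfy
$$\limsup_{s\to\infty}\frac1s\log\|f-w_s\|_X=\gamma-R(f).$$
In particular, the remainder grows exponentially along a subsequence unless $f(x_0+x)+f(x_0-x)$ agrees almost everywhere with a real analytic function on $(-\pi,\pi)$.
\end{theorem}

Let $e_1,e_2,\dots$ be obtained from $\sin x,\sin2x,\dots$ by the Gram--Schmidt process for the inner product $\langle\calO\cdot,\calO\cdot\rangle_Y$. Then
\begin{equation}
\label{series}
w_s=\sum_{j\le s}\alpha_je_j,\qquad\alpha_j=\langle\calO f,\calO e_j\rangle_Y .
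\end{equation}
Also $\|\calO(f-w_s)\|_Y\le\|\calO(f-\Pi_sf)\|_Y\to0$. We estimate $e_s$ and $\alpha_s$ separately.

\begin{lemma}
\label{lemG}
Under Sensor Assumption, $\|e_s\|_X=e^{\gamma s+o(s)}$.
\end{lemma}

{\it Proof}. The upper bound holds because $\|e_s\|_X\le I_s$. Put $P_s=g_{e_s}$ and let $c_s$ be its leading coefficient. By orthogonality, $1/|c_s|$ is the minimum of $[q]$ over monic polynomials $q\in H$ of degree $s$. So (P2) and Lemma \ref{lemB}(a) give
$$\log|c_s|\ge-s\log\capa\overline\Omega-o(s).$$
By Jensen's formula, the mean of $\log|P_s|$ over $\T$ is at least $\log|c_s|$. The function
$$V+\delta_s-\frac1s\log|P_s|$$
is nonnegative by Lemma \ref{lemB}(c), and by (\ref{mean}) its mean over $\T$ tends to zero. Hence its minimum over any fixed arc around $-1$ tends to zero. Since $V(-1)=\gamma$, we get $\max_\T|P_s|\ge e^{\gamma s-o(s)}$. Finally, $\|e_s\|_X\ge\|P_s\|_H\ge s^{-1/2}\max_\T|P_s|$. $\square$

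\begin{lemma}
\label{lemA}
Under Sensor Assumption, $\limsup_{s\to\infty}s^{-1}\log|\alpha_s|=-R(f)$.
\end{lemma}

{\it Proof}. The numbers $\alpha_s$ are bounded, so the upper limit is at most $0$. If $0<r<R(f)$, take polynomials $q_s\in H$ that approximate $g_f$ as in (P3). Since $\calO e_{s+1}$ is orthogonal to $\calO W_s$, we have $|\alpha_{s+1}|\le[g_f-q_s]\le e^{-rs+o(s)}$. So the upper limit is at most $-R(f)$.

Conversely, suppose that $|\alpha_s|\le Ce^{-rs}$ with $r>0$. Since $[g_{e_s}]\le1$, Lemma \ref{lemB}(c) shows that $\sum\alpha_sg_{e_s}$ converges locally uniformly in $\{V<r\}$. Its partial sums are $g_{w_s}$, which tend to $g_f$ in $L^2(\Omega)$ by Lemma \ref{lemB}(a). Thus the sum continues $g_f$, and $R(f)\ge r$. $\square$\\

{\it Proof of Theorem \ref{thm2}}. By (\ref{series}) and the two lemmas,
\begin{equation}
\label{incr}
\limsup_{s\to\infty}\frac1s\log\|w_s-w_{s-1}\|_X=\gamma-R(f).
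\end{equation}
The inequality $\|w_s-w_{s-1}\|_X\le\|f-w_s\|_X+\|f-w_{s-1}\|_X$ gives the lower bound. If $R(f)\le\gamma$, summing the first $s$ increments gives the upper bound. If $R(f)>\gamma$, then $w_s$ converges in $X$ to a state with the same output as $f$. The operator $\calO$ is injective by Lemma \ref{lemB}(a), so this state is $f$. Summing the increments after the $s$th then gives the upper bound.

By Lemma \ref{lemF}(d) and the maximum principle, $\{V<\gamma\}$ contains $\overline\D\setminus\{-1\}$. If $R(f)\ge\gamma$, then $g_f$ is holomorphic there, and the last assertion follows from (\ref{even}). $\square$

\section{Several sensors}
\label{sec6}

Now let sensors be placed at $x_1,\dots,x_p\in(0,\pi)$. In this section $\calO f=(u(x_j,\cdot))_{j\le p}$ and $Y=L^2(0,T;\mathbb R^p)$, and $w_s$ is the best fit to all $p$ outputs. Let $g^j_f$ and $R_j(f)$ be defined as before, with $x_j$ in place of $x_0$. Sensor Assumption is not needed.

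\begin{theorem}
\label{thm3}
Suppose that for each $k\ge1$ there is a $j$ with $\sin kx_j\ne0$. Then, for every $f\in X$,
$$\limsup_{s\to\infty}\frac1s\log\|f-w_s\|_X\ge\frac\pi{12p}-\min_jR_j(f).$$
The minimum is zero if, for some $j$, the function $f(x_j+x)+f(x_j-x)$ does not agree almost everywhere with a real analytic function on any neighborhood of $x=0$.
\end{theorem}

The proof uses a capacity estimate that is uniform in the sensor locations.

\begin{lemma}
\label{lemC}
The set $E=\bigcup_j\big(e^{ix_j}\overline\Omega\cup e^{-ix_j}\overline\Omega\big)$ satisfies $\capa E\le e^{-\pi/(12p)}$.
\end{lemma}

{\it Proof}. The set $E$ is compact and star-shaped. Put $U(z)=V_E(e^{-iz})$, with $z=x+i\eta$. Since $E\subset\overline\D$, we have $U\ge\max\{\eta,0\}$. The points $\pm x_j$ divide the circle into at most $2p$ arcs, whose half-lengths $b_i$ add up to $\pi$. Consider an arc with midpoint $c$ and half-length $b$. The function $U$ is harmonic in the square $|x-c|+|\eta|<b$. On the boundary of this square, the harmonic polynomial
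$$\frac{(\eta+b)^2-(x-c)^2}{4b}$$
equals $\max\{\eta,0\}$. It is therefore a lower bound for $U$ inside, and $\int_{c-b}^{c+b}U(x)\,dx\ge b^2/3$. By (\ref{mean}) and the Cauchy--Schwarz inequality,
$$-\log\capa E\ge\frac1{6\pi}\sum_ib_i^2\ge\frac\pi{12p}.\qquad\square$$

{\it Proof of Theorem \ref{thm3}}. The hypothesis makes $\calO$ injective on each $W_s$, so $e_s$ and $\alpha_s$ are defined as in (\ref{series}). Let $q(\omega)=\sum_{k=1}^sb_k\omega^k$ be the real monic polynomial given by (P2) for $E$, and let $w=\sum b_k\sin kx$. Then
$$g^j_w(\omega)=\frac{q(e^{ix_j}\omega)-q(e^{-ix_j}\omega)}{2i},$$
so $\|\calO w\|_Y\le(\capa E)^se^{o(s)}$ by Lemma \ref{lemB}(a). By orthogonality, the coefficient of $\sin sx$ in $e_s$ has modulus at least $1/\|\calO w\|_Y$. Lemma \ref{lemC} then gives
$$\|e_s\|_X\ge e^{\pi s/(12p)-o(s)} .$$
For each $j$ we have $[g^j_{e_s}]\le1$ and $[g^j_{w_s}-g^j_f]\to0$. These are the only facts used in the second half of the proof of Lemma \ref{lemA}. Hence $\limsup s^{-1}\log|\alpha_s|\ge-R_j(f)$ for every $j$. The claimed inequality follows from $|\alpha_s|\,\|e_s\|_X\le\|f-w_s\|_X+\|f-w_{s-1}\|_X$.

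If $R_j(f)>0$, then $g_f^j$ continues holomorphically to a disc around $1$. Together with (\ref{even}), this proves the last assertion. $\square$

\section{Examples}
\label{sec7}

\noindent{\bf Example}. Take the sensor $x_0=1/4$ of \cite{kang} and the parabola $f(x)=x(\pi-x)$. Then $f_k=8/(\pi k^3)$ for odd $k$ and $f_k=0$ for even $k$, so $d_s(f)=O(s^{-5/2})$. The function $(\omega\,d/d\omega)^3g_f$ is rational, with poles exactly at the four points $\pm e^{\pm i/4}$. The sets $\{V<r\}$ are simply connected, so $R(f)$ is the least value of $V$ at these poles. By Lemma \ref{lemF}(d) and Theorem \ref{thm2},
$$\limsup_{s\to\infty}\frac1s\log\|f-w_s\|_X=\gamma-V(e^{i/4})>0 .$$
Numerically this rate is about $0.88$, a factor of about $2.4$ per mode. The data contain no noise, and the PDE has not been discretized.\\

\noindent{\bf Example}. Let $x_0$ satisfy Sensor Assumption, and consider states with $|f_k|\le Ce^{-\beta k}$, $\beta>0$. By (\ref{grad}), outside $\overline\Omega$ the function $V$ increases with $|\omega|$ and with $|\arg\omega|$. Hence $R(f)\ge V(e^\beta)$. Equality holds for $f_k=e^{-\beta k}\sin kx_0$, because $g_f$ then has a pole at $e^\beta$.

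For $a=\infty$ we have $\re G=\log|(1+\xi^2)/(1-\xi^2)|$, which equals $\gamma$ at $\xi=1/\xi_\infty$. Also $Z(1/\xi_\infty)=i\beta_*$, where
$$\beta_*=\int_{1/\xi_\infty}^\infty\frac{4\,dt}{t^4-1}=\pi-4\arctan\xi_\infty\approx0.609 .$$
So $V(e^{\beta_*})=\gamma$. If $\beta>\beta_*$, the best estimates of all these states converge exponentially. If $\beta<\beta_*$, the best estimates of the real analytic state $\sum e^{-\beta k}\sin kx_0\sin kx$ are unbounded.

\section{Conclusions}

The consistency theorems of \cite{kang} show that the unobservability index can be computed reliably. The results above limit its interpretation as an error bound for states outside the space for estimation. For the one-dimensional heat equation under Sensor Assumption, the noise gain $I_s^{1+o(1)}$ forces a truncation gain of the same exponential order. A subexponential truncation gain costs the noise gain $I_s^{M/\gamma+o(1)}$, and every intermediate case is given by the function $\Gamma$. The upper exponential rate of the least squares remainder is $\gamma-R(f)$, and no finite set of point sensors that detects every mode removes the divergence. All statements concern exponential rates and outputs in $L^2(0,T)$. The constant in Theorem \ref{thm3} is not claimed to be optimal, and the exact trade-off for several sensors is not determined here.

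\end{document}
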